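# The optimal trade-off between iterations and Hessian samples in nonconvex stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many sampled Hessians must a method evaluate in order to converge in a given number of iterations? We answer this question, up to logarithmic factors, for $(\epsilon,\gamma)$-second-order stationarity with $\gamma\ge\epsilon$, under bounded noise and sample-wise smoothness. Let $\mu=\min\{\gamma,\sqrt\epsilon\}$. With $N$ sampled Hessians, the optimal number of rounds of oracle queries is
$$\tilde\Theta\big(\mu^{-3}+\mu^{-7/2}(1+\epsilon N)^{-1/4}\big),$$
with or without regular deterministic equality constraints. In particular, the iteration complexity of cubic regularization costs $\tilde\Theta(\epsilon^{-2}+\epsilon^{-1}\gamma^{-2})$ Hessian samples. The lower bound holds for all randomized algorithms, even those that reuse samples and evaluate polynomially many exact gradients in each round. It rests on a lemma showing that noisy copies of an entire random matrix do not shorten its Krylov recursion. A preconditioned Newton method attains the upper bound.

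**Keywords:** Nonconvex optimization, subsampled Newton methods, second-order stationarity, lower bounds

**MSC Classification:** 90C26, 90C15, 90C60

## 1 Introduction

We study the stochastic program
$$\min_{x\in X}\ f(x):=\mathbb E_\xi[F(x,\xi)],\qquad X=\mathbb R^n\quad\text{or}\quad X=\{x\in\mathbb R^n:c(x)=0\},\tag{1}$$
where $F(\cdot,\xi)$ and $c:\mathbb R^n\to\mathbb R^p$ are smooth and may be nonconvex. The goal is a second-order stationary point (SSP) with gradient tolerance $\epsilon$ and curvature tolerance $\gamma$.

A stochastic second-order method spends iterations, sampled gradients and sampled Hessians. A Hessian is far more expensive than a gradient, so the two are counted separately. The methods Carme and Carme-ALM of Shi, Zuo, Liu and Wang [14] retain the $O(\epsilon^{-3/2}+\gamma^{-3})$ iterations of cubic regularization while using $\tilde O(\epsilon^{-2}+\gamma^{-4})$ Hessians. Those authors point out that a lower bound under their assumptions was missing [14, Remark 3], and they ask whether constraints must increase the cost.

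At the usual tolerance $\gamma=\sqrt\epsilon$, the optimal total sample complexity can be reached without forming any Hessian [3]. The benefit of Hessians there is a smaller number of iterations. This leads to the following question.

> *Given a budget of $N$ sampled Hessians, what is the least possible number of iterations, and do equality constraints change it?*

### 1.1 Related work

**Second-order methods with few Hessians.** Cubic regularization [11] reaches an $(\epsilon,\sqrt\epsilon)$-SSP in $O(\epsilon^{-3/2})$ iterations. Plain subsampling keeps this rate with $\tilde O(\epsilon^{-5/2})$ Hessians [10], and variance reduction lowers the count to $\tilde O(\epsilon^{-2})$ [22, 14]. Without Hessians, acceleration gives $\tilde O(\epsilon^{-7/4})$ iterations [4].

Adil, Bullins, Sidford and Zhang [2] find an $\epsilon$-stationary point with $n_H$ calls to a $\delta$-accurate Hessian oracle and $\tilde O(\epsilon^{-7/4}(\delta+1/(\epsilon n_H))^{1/2})$ exact gradients. Implementing their oracle by minibatches gives $\tilde O(\epsilon^{-7/4}(1+\epsilon N)^{-1/6})$ gradients for $N\le\epsilon^{-5/2}$.

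Chen et al. [6] show that the total number of queries under sample-wise smoothness is $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$. Their unconstrained method uses $\tilde O(\epsilon^{-2}+\epsilon^{-1}\gamma^{-2}+\gamma^{-3})$ Hessians and $O(\epsilon^{-2}+\gamma^{-3})$ iterations. Their lower bound does not relate Hessians to iterations.

**Lower bounds.** With exact Hessians, $\Omega(\epsilon^{-3/2}+\gamma^{-3})$ queries are needed [5, 3, 6]. With gradients alone, Zhou [21] proves an $\Omega(\epsilon^{-7/4})$ bound for deterministic methods, and Zhang et al. [19] extend it to randomized ones. Wu et al. [18] study lower bounds for the mixed-query model of [2].

A bound that remains valid for exact Hessians cannot show that more than $\epsilon^{-3/2}$ Hessians are needed when $\gamma=\sqrt\epsilon$. One must instead control what unbiased noisy Hessians reveal when they are combined with accurate gradients.

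### 1.2 Contributions

Throughout, $0<\epsilon\le\min\{\gamma,1/2\}$ and
$$\mu:=\min\{\gamma,\sqrt\epsilon\},\qquad T^\star:=\mu^{-3}+\mu^{-7/2}(1+\epsilon N)^{-1/4}.\tag{2}$$
Theorem 1 attains $\tilde O(T^\star)$ rounds for both feasible sets in (1). Theorem 2, our main result, shows that $\tilde\Omega(T^\star)$ rounds are necessary. For $\gamma=\sqrt\epsilon$,
$$T^\star\asymp\begin{cases}\epsilon^{-7/4},&N\le\epsilon^{-1},\\ \epsilon^{-2}N^{-1/4},&\epsilon^{-1}\le N\le\epsilon^{-2},\\ \epsilon^{-3/2},&N\ge\epsilon^{-2}.\end{cases}$$
Thus the first $\epsilon^{-1}$ Hessians do not improve the worst-case rate, and the term $\epsilon^{-2}$ in [22, 14] is necessary for their iteration count. The term $\gamma^{-4}$ in [14] can be replaced by $\epsilon^{-1}\gamma^{-2}$, and by nothing polynomially smaller.

| Result | Constraints | Rounds | Sampled Hessians |
|---|---|---|---|
| Carme, Carme-ALM [14] | allowed | $O(\mu^{-3})$ | $\tilde O(\mu^{-4})$ |
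| Chen et al. [6] | no | $O(\epsilon^{-2}+\gamma^{-3})$ | $\tilde O(\epsilon^{-1}\mu^{-2})$ |
| [2] with minibatches† | no | $\tilde O(\epsilon^{-7/4}(1+\epsilon N)^{-1/6})$ | $N\le\epsilon^{-5/2}$ |
| Theorem 1 | allowed | $\tilde O(T^\star)$ | any $N$ |
| Theorem 2 | with or without | $\tilde\Omega(T^\star)$ | any $N$ |

† Exact gradients and first-order stationarity only.

Table 1: Rounds and Hessian samples for $\gamma\ge\epsilon$.

### 1.3 Notation and preliminaries

Norms are Euclidean or operator norms. We fix $L\ge1$. Constants $c,C>0$ depend only on $L$ and may change from line to line. Tildes hide powers of $\log(n/\epsilon)$.

**Assumption 1** *Every $F(\cdot,\xi)$ has an $L$-Lipschitz gradient and an $L$-Lipschitz Hessian. These derivatives are unbiased for those of $f$, and $\|\nabla F(x,\xi)-\nabla f(x)\|\le L$ for all $x,\xi$. The initial point satisfies $x_0\in X$ and $f(x_0)-\inf_Xf\le L$.*

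The Hessian noise is then at most $2L$. The conditions on $F$ are Assumptions 3 and 4 of [14]. We do not impose a global bound on $\nabla f$.

**Assumption 2** *In the constrained case, $\|Dc\|,\|D^2c\|\le L$ and $D^2c$ is $L$-Lipschitz. For $x\in X$, the matrix $\nabla c(x)\in\mathbb R^{n\times p}$ has full column rank with singular values at least $1/L$, and $\lambda(x):=-\nabla c(x)^\dagger\nabla f(x)$ has norm at most $L$.*

**Definition 1** *A point $x$ is an $(\epsilon,\gamma)$-SSP if $\|c(x)\|\le\epsilon$ and some $\lambda$ satisfies $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ and $\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\succeq-\gamma I$ on $\mathrm{Null}(\nabla c(x)^\top)$. The unconstrained case is $p=0$.*

**Definition 2** *Let $\xi_1,\xi_2,\dots$ be independent hidden samples, each of which may be reused.*

- *A first-order query $(x,v,\ell)$ returns $F(x,\xi_\ell)$, $\nabla F(x,\xi_\ell)$ and $\nabla^2F(x,\xi_\ell)v$. An exact first-order query returns the same quantities for $f$.*
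- *A Hessian query $(x,\ell)$ returns the matrix $\nabla^2F(x,\xi_\ell)$.*
- *A round is a batch of queries chosen before any of them is answered.*

*Computation and evaluations of $c$ and its derivatives are free. Budgets on rounds and queries apply to every run.*

An iteration of Carme is one round. We regard Hessian-vector products as first-order information because they are limits of gradient differences.

## 2 Multiscale stochastic estimator

The cost of tracking a derivative depends on the length of the drift of the iterates, but only on the quadratic variation of their martingale part. This principle appears in [6, Lemma 2], where its earlier history is discussed. We give a short version based on distances.

Let $D$ be $\nabla F$ or $\nabla^2F$, and let $a\in(0,1]$ be the target error. Put $r_j=2^{-j}$ for $0\le j\le\bar j:=\lceil\log_2(2L/a)\rceil$. We keep anchors $z_0,\dots,z_{\bar j}$, initially equal to $x_0$.

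At a new iterate $x_k$, find the least $j$, if any, with $\|x_k-z_j\|>r_j$. We say that level $j$ *triggers*, and we reset $z_j,\dots,z_{\bar j}$ to $x_k$. Whenever level $j$ is initialized or reset, we recompute $E_j$ from $\tilde O(r_j^2/a^2)$ fresh samples, as the average of
$$D(z_0,\xi)\quad(j=0),\qquad D(z_j,\xi)-D(z_{j-1},\xi)\quad(j\ge1).$$
The estimate at $x_k$ is $\sum_jE_j$. An update takes one round.

**Lemma 1** *Let $\tau\le K$ be a stopping time, and let $x_{k+1}-x_k=d_k+w_k$, where the $w_k$ are bounded martingale differences. With probability at least $0.99$, all estimates at $x_0,\dots,x_\tau$ have error at most $a$. Up to powers of $\log(nK/a)$, their expected cost is*
$$O\big(a^{-2}(1+V_1+V_2)\big),\qquad V_1=\mathbb E\sum_{k<\tau}\|d_k\|,\quad V_2=\mathbb E\sum_{k<\tau}\|w_k\|^2.$$

*Proof.* When level $j\ge1$ is reset, $\|z_j-z_{j-1}\|\le2r_j$. Hence every summand of $E_j$ is within $4Lr_j$ of its mean, and this also holds for $j=0$. By Lemma 11(i) and a union bound, every $E_j$ has error at most $a/(2\bar j+2)$ with the stated probability. The means telescope to the true derivative at $z_{\bar j}$, which is within $Lr_{\bar j}\le a/2$ of the one at $x_k$.

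The resets of level $j$ divide time into intervals whose endpoints are stopping times. On an interval that ends with a trigger of level $j$,
$$1\le\frac2{r_j}\sum\|d_k\|+\frac4{r_j^2}\Big\|\sum w_k\Big\|^2.$$
By orthogonality of martingale increments, level $j$ triggers at most $2V_1/r_j+4V_2/r_j^2$ times in expectation. It is reset only when a level $i\le j$ triggers. So $E_j$ is computed $O(1+V_1/r_j+V_2/r_j^2)$ times in expectation. Multiply by the batch size and sum over $j$. □

## 3 A preconditioned Newton method

### 3.1 Algorithm framework

The method combines regularized Newton steps [12] with randomly signed negative-curvature steps [3, 14]. The sampled Hessians serve as a preconditioner, as in [20, 2]. Feasibility is maintained by the orthographic retraction [1].

For $x\in X$, let $P_x$ project onto $\mathcal T_x=\mathrm{Null}(\nabla c(x)^\top)$, and define on $\mathcal T_x$
$$\mathsf g(x)=P_x\nabla f(x),\qquad \mathsf H(x)=P_x\Big(\nabla^2f(x)+\sum_i\lambda_i(x)\nabla^2c_i(x)\Big)P_x.$$

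**Lemma 2** *There is $r_0=r_0(L)>0$ such that, for $x\in X$ and $s\in\mathcal T_x$ with $\|s\|\le r_0$, one can find, using only $c$, a point $y=R_x(s)=x+s+\nu\in X$ with $\nu\perp\mathcal T_x$ and $\|\nu\|\le C\|s\|^2$. It satisfies*
$$f(y)\le f(x)+\langle\mathsf g(x),s\rangle+\tfrac12\langle s,\mathsf H(x)s\rangle+C\|s\|^3,\tag{3}$$
$$\|\mathsf g(y)\|\le\|\mathsf g(x)+\mathsf H(x)s\|+C\|s\|^2.\tag{4}$$

*Proof.* On $\mathcal T_x^\perp$, consider the map $\nu\mapsto\nu-(\nabla c(x)^\dagger)^\top c(x+s+\nu)$. Its value at zero has norm at most $L^2\|s\|^2/2$, and its derivative has norm at most $L^2(\|s\|+\|\nu\|)$. For small $r_0$ it is a contraction of the ball of radius $L^2\|s\|^2$. Its fixed point gives $y$.

The function $\mathcal L=f+\langle\lambda(x),c\rangle$ equals $f$ on $X$, has a bounded Lipschitz Hessian, and satisfies $\nabla\mathcal L(x)=\mathsf g(x)\perp\nu$. Taylor's formula gives (3). Moreover, $\mathsf g(y)=P_y\nabla\mathcal L(y)$ and
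$$\nabla\mathcal L(y)=\mathsf g(x)+\mathsf H(x)s+(I-P_x)\nabla^2\mathcal L(x)s+O(\|s\|^2).$$
Since $P_y(I-P_x)=P_y(\nabla c(x)-\nabla c(y))\nabla c(x)^\dagger=O(\|s\|)$, we obtain (4). □

Fix a preconditioner accuracy $\delta\in[\mu,1]$ and a small constant $c_0$. At $x_k$, Section 2 supplies estimates $\hat g$ and $\hat H$ of $\nabla f$ and $\nabla^2f$, with errors $c_0\epsilon$ and $c_0\delta$.

Let $\tilde H$ be the average Hessian at $x_k$ of $\tilde O(\mu^{-2})$ fresh samples, so that its error is at most $c_0\mu$ with high probability. This matrix is never formed. A product with it takes one round of first-order queries. With $P=P_{x_k}$, $\hat\lambda=-\nabla c(x_k)^\dagger\hat g$ and $Z=\sum_i\hat\lambda_i\nabla^2c_i(x_k)$, set
$$g_k=P\hat g,\qquad H_k=P(\tilde H+Z)P,\qquad B_k=P(\hat H+Z)P.$$
Since $\epsilon\le\mu$, these error bounds imply, for small $c_0$,
$$\|g_k-\mathsf g(x_k)\|\le\epsilon/10,\qquad\|H_k-\mathsf H(x_k)\|\le\mu/10,\qquad\|B_k-H_k\|\le\delta.\tag{5}$$

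We use two special cases. If $\delta=\mu$, we take $\tilde H=\hat H$, and products are free. In the *Hessian-free* version we take $\hat H=0$, and (5) holds with $\delta=L$.

**Algorithm 1**

**Input:** $x_0$, tolerances $\epsilon\le\mu\le\sqrt\epsilon$, accuracy $\delta$, a large constant $M\ge20$, and $K$.

For $k=0,\dots,K-1$, update the estimates and proceed as follows.

1. Find a unit $u\in\mathcal T_{x_k}$ with $u^\top H_ku\le-\mu$, or certify $H_k\succeq-4\mu I$ (Lemma 3).
2. If $u$ is found, set $s_k=\pm\mu u/M$ with an independent uniform sign.
3. Otherwise, if $\|g_k\|\le4\epsilon$, return $x_k$.
4. Otherwise, let $\sigma_0=M\sqrt\epsilon$. For $\sigma=\sigma_0,2\sigma_0,4\sigma_0,\dots$, compute $s_\sigma\in\mathcal T_{x_k}$ with $\|(H_k+\sigma I)s_\sigma+g_k\|\le\epsilon/10$, until $\sigma\|s_\sigma\|\ge\epsilon$.
   - If $\sigma=\sigma_0$, set $s_k=(\epsilon/\sigma_0)s_\sigma/\|s_\sigma\|$ (a *long* step).
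   - Otherwise, set $s_k=s_\sigma$ (a *short* step).
5. Set $x_{k+1}=R_{x_k}(s_k)$.

### 3.2 Complexity analysis

We first bound the number of products in one iteration.

**Lemma 3** *Let $H,B$ be symmetric, with $B$ known, $\|H\|\le C$, $\|H-B\|\le\delta$ and $\delta\ge\mu$. Each of the following takes $\sqrt{\delta/\mu}\,\mathrm{polylog}(n/(\eta\mu))$ products with $H$.*

*(i) Given $\sigma\ge\mu$ with $H\succeq-\frac\sigma2I$, solving $(H+\sigma I)s=r$ with residual at most $\eta\|r\|$.*

*(ii) Carrying out step 1 correctly with probability $1-\eta$.*

*Proof.* (i) We have
$$H+\sigma I\preceq B+(\sigma+\delta)I\preceq(1+4\delta/\sigma)(H+\sigma I).$$
Chebyshev iteration with preconditioned condition number $\kappa$ reduces the energy-norm error by the factor $2((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$ in $k$ products [13]. Converting to the residual costs a factor $O(\mu^{-1/2})$.

(ii) We use shift-and-invert iteration [9]. Start with $\sigma=\max\{2C,8\mu\}$, so that $H\succeq-\frac\sigma2I$. Apply $\sigma(H+\sigma I)^{-1}$ to a Gaussian vector $O(\log(n/(\eta\mu)))$ times, and normalize the result to obtain $u$.

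Suppose $\lambda_1:=\lambda_{\min}(H)\le0$. The top eigenvalue of this operator lies in $[1,2]$. Relative to it, eigenvectors of $H$ with eigenvalue above $\lambda_1+\sigma/16$ are damped by a factor at most $16/17$ per application. Hence $u^\top Hu\le\lambda_1+\sigma/8$ with high probability. Errors in the solves grow by a constant factor per application, so inverse-polynomial accuracy in (i) suffices.

If $u^\top Hu\le-\sigma/8$, return $u$. Otherwise $\lambda_1>-\sigma/4$. In that case, certify if $\sigma<16\mu$, and repeat with $\sigma/2$ if not. Throughout, $\sigma\ge8\mu$. □

**Lemma 4** *Suppose that (5) holds and step 1 is correct. For $M$ large enough:*

*(i) a negative-curvature step decreases $f$ by at least $\mu^3/(4M^2)$ in expectation over its sign;*

*(ii) a long or short step decreases $f$ by at least $\epsilon\|s_k\|/2$;*

*(iii) after a short step, $\|\mathsf g(x_{k+1})\|\le3\epsilon$.*

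*Proof.* By (3), the expected change in (i) is at most $-0.45\mu^3/M^2+C\mu^3/M^3$.

In step 4 we have $H_k\succeq-\frac\sigma5I$. The search ends by the time $\sigma\ge\|H_k\|$, since then $2\sigma\|s_\sigma\|\ge\|g_k\|-\epsilon/10$. The exact solutions $s^*_\sigma$ satisfy $\sigma\|s_\sigma-s^*_\sigma\|\le\epsilon/8$, and their norms decrease with $\sigma$. For a short step it follows that
$$\sigma\|s_\sigma\|\le\sigma\|s^*_{\sigma/2}\|+\epsilon/8\le2(\epsilon+\epsilon/8)+\epsilon/8<2.5\epsilon.$$
For both types of step, therefore, $\|s_k\|\le2\sqrt\epsilon/M$ and $s_k=ts_\sigma$ with $t\in(0,1]$. Hence
$$\langle g_k,s_k\rangle+\tfrac12s_k^\top H_ks_k\le\tfrac\epsilon{10}\|s_k\|-t\sigma\|s_\sigma\|^2-(t-\tfrac{t^2}2)s_\sigma^\top H_ks_\sigma\le-0.7\epsilon\|s_k\|.$$
The errors from (3) and (5) add at most $\epsilon\|s_k\|/10+\mu\|s_k\|^2/20+C\|s_k\|^3\le0.2\epsilon\|s_k\|$. This proves (ii).

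After a short step, (4) gives $\|\mathsf g(x_{k+1})\|\le2.7\epsilon+\mu\|s_k\|/10+C\|s_k\|^2\le3\epsilon$. □

**Theorem 1** *Under Assumptions 1 and 2, the following hold with success probability at least $0.9$.*

*(i) For every $N\ge0$, an $(\epsilon,\gamma)$-SSP can be found with at most $N$ Hessian queries, $\tilde O(T^\star)$ rounds and $\tilde O(\epsilon^{-3}+\mu^{-2}T^\star)$ sampled first-order queries. The last bound is $\tilde O(\epsilon^{-3})$ when $\gamma\ge\sqrt\epsilon$. The sampled first-order queries can be replaced by $\tilde O(T^\star)$ exact ones.*

*(ii) With $\tilde O(\epsilon^{-1}\mu^{-2})$ Hessian queries, $O(\mu^{-3})$ rounds and $\tilde O(\epsilon^{-3})$ sampled gradients suffice.*

*Proof.* **Part I: Number of iterations.** Let $\tau\le K$ be the first index at which the algorithm returns, an estimate or step 1 fails, or $k=K$. Whether $k<\tau$ is decided before the $k$th sign is drawn. Let $n_-$ count the negative-curvature steps before $\tau$, and let $\ell$ be the total length of the other steps $s_k$ before $\tau$. Summing Lemma 4 gives
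$$\frac{\mu^3}{4M^2}\mathbb E[n_-]+\frac\epsilon2\mathbb E[\ell]\le L.\tag{6}$$
Long steps have length $\sqrt\epsilon/M$, so their expected number is $O(\epsilon^{-3/2})$. By Lemma 4(iii), a short step at $k<\tau-1$ is followed by a negative-curvature step. Thus $\mathbb E[\tau]=O(\mu^{-3})$, and $K=C\mu^{-3}$ gives $\Pr(\tau=K)\le0.01$.

By Lemmas 1, 3 and 11(i), the probability of any failure can be made at most $0.04$. A point returned without failure is a feasible $(5\epsilon,5\mu)$-SSP. Running the method with $(\epsilon/5,\mu/5)$ gives the required accuracy.

**Part II: Queries and rounds.** In Lemma 1, take $w_k=s_k$ for negative-curvature steps and $w_k=0$ otherwise. Lemma 2 and (6) give
$$V_1\le C\,\mathbb E[\ell+\mu^2n_-]=O(\epsilon^{-1}),\qquad V_2\le\mu^2\mathbb E[n_-]=O(\epsilon^{-1}).$$
The two estimators therefore use $\tilde O(\epsilon^{-3})$ gradients and $\tilde O(\epsilon^{-1}\delta^{-2})$ Hessians in expectation. Capping each count at 100 times its bound loses probability at most $0.02$.

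By (3) and the bound on the initial gap, $\|\mathsf g(x_0)\|\le C$. Hence $\|g_k\|\le CK$, and the solves in step 4 need only inverse-polynomial relative accuracy. By Lemma 3, we may cap each iteration at $\tilde O(\sqrt{\delta/\mu})$ products. Each product uses $\tilde O(\mu^{-2})$ first-order queries.

Taking $\delta=\mu$ proves (ii). For (i), write the Hessian cap as $\Gamma\epsilon^{-1}\delta^{-2}$, where $\Gamma$ is polylogarithmic. If $\epsilon N<\Gamma$, use the Hessian-free version. Otherwise take $\delta=\max\{\mu,\sqrt{\Gamma/(\epsilon N)}\}$. In both cases $\mu^{-3}\sqrt{\delta/\mu}=\tilde O(T^\star)$. With exact first-order queries, take $\hat g=\nabla f(x_k)$ and $\tilde H=\nabla^2f(x_k)$. □

## 4 A matching lower bound

### 4.1 Motivations

The hard function is a chain of about $\mu^{-3}$ ill-conditioned subproblems, each requiring $m\approx\sqrt{\delta/\mu}$ rounds. The chain is divided into about $1/\epsilon$ blocks. The matrices of a block have size $\delta$, are masked by noise of constant size, and become visible only after the preceding block has been solved. For each block, an algorithm must either spend about $\delta^{-2}$ Hessians or solve every subproblem slowly.

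The difficulty is that even one sampled Hessian contains information about every matrix entry, and the algorithm can combine it with exact products. The next lemma shows that this does not shorten the recursion by more than a constant factor.

A *GOE matrix* is a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, with law $N(0,2/d)$ on the diagonal and $N(0,1/d)$ above it. Define polynomials by
$$U_{-1}=0,\qquad U_0=1,\qquad U_{k+1}(t)=tU_k(t)-U_{k-1}(t).$$
They are orthonormal for the semicircle law on $[-2,2]$.

**Lemma 5** *Let $G,W_1,\dots,W_{n_0}$ be GOE matrices and $v\sim N(0,I/d)$, all independent, and suppose $64n_0\delta^2\le1$. Consider a randomized procedure that*

1. *receives the matrices $\delta G+W_r$, $1\le r\le n_0$;*
2. *computes products with $G$, with unrestricted adaptivity;*
3. *receives $v$, computes at most $2m$ further batches of products with $G$, and outputs a list of vectors.*

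*Suppose that at most $Q$ vectors are multiplied or output, $\eta\le1/2$, and $d\ge(Qm/\eta)^C$. With probability at least $1-\eta$, every output $x$ satisfies*
$$|\langle x,U_k(G)v\rangle|\le(6m2^{-4m}+\eta)\|x\|,\qquad4m\le k\le5m.$$

*Proof.* See Appendix A. □

One subproblem is built from
$$A=m^2(2I-G)+2I,\qquad a=\frac1{\sqrt m}\sum_{k=0}^{m-1}U_k(G)v,\qquad b=\frac1{\sqrt m}\sum_{k=4m}^{5m-1}U_k(G)v.\tag{7}$$
The vector $b$ is hard to find from $a$, although $A^{-1}a$ has a large component along it.

**Lemma 6** *There are absolute constants $\theta,c_1\in(0,1)$ and $\kappa,\kappa'>0$ such that, for large $m$, $\eta\le1/2$ and $d\ge(m/\eta)^C$, the following hold with probability at least $1-\eta$:*

*(i) $\|G\|\le2+m^{-2}$, $A\succeq I$ and $\|a\|,\|b\|\le2$;*

*(ii) $b^\top A^{-1}a\ge3\theta$ and $b^\top A^{-1}b\ge3\theta$;*

*(iii) $\lambda_{\min}(A-\kappa aa^\top)\le-c_1$ and $A-\kappa aa^\top+\kappa'bb^\top\succeq c_1I$.*

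*Proof.* See Appendix B. □

### 4.2 The hard instance

We construct two variants. In variant (G), $\mu=\sqrt\epsilon$, and unfinished points have a large gradient. In variant (C), $\epsilon\le\mu\le\sqrt\epsilon$, and unfinished points have a large gradient or negative curvature. Write $[t]=t$ in (G) and $[t]=|t|$ in (C).

The coupling of quadratics through gated bounded forces in (G) follows [19]; see also [21]. Negative-curvature chains originate in [3]. Here these ideas are combined with switches that expose the matrices one block at a time.

Let $\epsilon$ be small, let $m\ge m_0:=\lceil\log_2(1/\epsilon)\rceil$, and suppose $\delta:=\mu m^2\le1$.

**Scalar functions.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $h$ by $h(0)=h'(0)=0$ and $h''(t)=\psi(|t|-1)$. Then $h=0$ on $[-1,1]$, and $h'(t)-t$ is bounded.

Choose a smooth $\Lambda\le0$ with compactly supported derivative, a threshold $\vartheta$, and a function $\Phi$ as follows.

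- In (G), $-1\le\Lambda'\le0$ everywhere and $\Lambda'=-1$ on $[-10,10]$. Set $\vartheta=\theta$ and $\Phi=0$.
- In (C), $\Lambda$ is even and nonincreasing in $|t|$. It satisfies $\Lambda''\le-\max\{\kappa,1\}$ on $[-2,2]$ and $\Lambda''\le c_1/16$ everywhere. Take $\vartheta$ with $16\|\psi''\|_\infty\|\Lambda\|_\infty\le c_1\vartheta^2$, and set
$$\Phi(\alpha,\beta)=-\kappa h(\alpha)+4\kappa'\vartheta^2h\big(\beta/(2\vartheta)\big).$$

Let $r=\epsilon/\mu\in[\mu,1]$. Define $\varphi(0)=0$ and, for $t\ge0$,
$$\varphi'(t)=-(1-\psi(t-5))\int_0^t\mu\,\psi(u/\mu-1)\big(1-\psi(u/r-3)\big)\,du.$$
Extend $\varphi$ as an odd function in (G) and as an even function in (C). It vanishes on $[-\mu,\mu]$, satisfies $|\varphi|\le24\epsilon$, and has uniformly bounded derivatives through order three. Moreover,
$$\varphi''\le0\text{ on }[0,5],\qquad\varphi''=-\mu\text{ on }[2\mu,3r],\qquad\varphi'\le-\epsilon\text{ on }[3r,5].\tag{8}$$

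**The chain.** There are $J=\lceil1/\epsilon\rceil$ blocks. Each consists of one *entry link* followed by $S=\lceil\epsilon/\mu^3\rceil$ *Krylov links*. Number the links $i=1,\dots,\bar i=J(S+1)$. Link $i$ has its own variable $x_i\in\mathbb R^d$, so $n=\bar id$. The initial point is zero. Let $\mathcal K_j$ be the set of Krylov links of block $j$, and let $X_j=(x_i)_{i\in\mathcal K_j}$.

All of the following random choices are independent.

- The entry link $i$ of block $j$ has a uniformly random unit vector $a_i$. Put $t_j=\langle a_i,x_i\rangle$, $\alpha_i=t_j/\mu$ and $\Psi_i=\psi([t_j]-4)$.
- A Krylov link $i$ has a copy $(G_i,v_i,A_i,a_i,b_i)$ of (7). Put $\alpha_i=\langle a_i,x_i\rangle/\mu$, $\beta_i=\langle b_i,x_i\rangle/\mu$ and $\Psi_i=\psi([\beta_i]/\vartheta-1)$.

Set $\Psi_0=1$. With an absolute constant $R_0\ge1$ chosen in Lemma 8, define the switches
$$\chi_j=\psi([t_j]-3)\big(1-\psi(\|X_j\|-R_0)\big),\qquad\omega_j=1-\psi\Big(\sum_{l>j}\psi([t_l]-2)\Big).$$
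Writing $o(j)$ for the entry link of block $j$, let
$$\begin{aligned}f_0(x)={}&\mu^3\sum_{i=1}^{\bar i}\Psi_{i-1}\Lambda(\alpha_i)+\sum_{j=1}^J\Big(\frac\epsilon{20}\|x_{o(j)}\|^2+\varphi(t_j)\Big)\\&+\sum_{j=1}^J\sum_{i\in\mathcal K_j}\Big(\frac\mu2x_i^\top A_ix_i+\mu^3\Phi(\alpha_i,\beta_i)+\frac\delta2(1-\chi_j)x_i^\top(G_i+3I)x_i\Big).\end{aligned}\tag{9}$$
The two quadratic forms of a Krylov link add up to
$$\frac{5\delta+2\mu}2\|x_i\|^2-\frac\delta2\chi_jx_i^\top(G_i+3I)x_i.\tag{10}$$
Thus they do not involve $G_i$ where $\chi_j=0$.

A sample $\xi$ consists of independent GOE matrices $W_{i,\xi}$, each replaced by zero if its norm exceeds $3$. They have mean zero by symmetry. Set
$$F_0(x,\xi)=f_0(x)-\frac12\sum_j\omega_j\chi_j\sum_{i\in\mathcal K_j}x_i^\top W_{i,\xi}x_i.\tag{11}$$
Finally, let $R=\epsilon^{-2}$ and $\zeta(x)=1-\psi(\|x\|/R-1)$. With a large constant $C_1$, define
$$F(x,\xi)=\zeta(x)F_0(x,\xi)+(1-\zeta(x))C_1\|x\|^2.$$
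Call the instance *good* if every Krylov link satisfies the conclusions of Lemma 6.

### 4.3 Complexity analysis

We first check that good instances are admissible and have no premature stationary points.

**Lemma 7** *A good instance satisfies Assumption 1 with an absolute constant in place of $L$.*

*Proof.* The terms of (9) with prefactor $\mu^3$ have second derivatives $O(\mu)$ and third derivatives $O(1)$. The sum of (10) over a block has bounded second and third derivatives, because $\chi_j\ne0$ implies $\|X_j\|\le R_0+1$. These terms and the entry terms split into a bounded number of families, and within each family they use disjoint variables. Hence $\nabla^2f_0$ and $\nabla^3f_0$ are bounded.

Let $s=\sum_{l>j}\psi([t_l]-2)$. Its second and third derivatives are block diagonal and bounded. Also $\|\nabla s\|^2\le Cs$, because $(\psi')^2\le2\|\psi''\|_\infty\psi$. Since $\omega_j=0$ for $s\ge1$, the first three derivatives of $\omega_j$ are bounded.

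If $\chi_l\ne0$, then $\omega_j=0$ for all $j<l$. So at most one block contributes noise at any point, and the noise in (11) is bounded together with its first three derivatives.

It follows that $|F_0|\le C(1+\|x\|^2)$ and $\|\nabla F_0\|\le C(1+\|x\|)$. Choose $C_1\ge1$ so that $f_0\le C_1\|x\|^2$ for $\|x\|\ge1$. Since $\nabla^k\zeta=O(R^{-k})$, the function $F$ inherits the smoothness and noise bounds.

By Lemma 6 and $h(t)=t^2/2+O(1+|t|)$, each Krylov link contributes at least $-C\mu^3$ to $f_0$. Each entry link contributes at least $-C\epsilon$. Thus $f\ge-C$, while $f(0)\le0$. □

**Lemma 8** *For a good instance, suppose that $\|x\|\ge R$ or $\Psi_{\bar i}(x)<1$. In variant (G), $\|\nabla f(x)\|\ge c\epsilon$. In variant (C), either $\|\nabla f(x)\|\ge c\epsilon$ or $\lambda_{\min}(\nabla^2f(x))\le-c\mu$.*

*Proof.* Put $y_i=x_i/\mu$. The terms of (9) containing $1-\chi_j$ are nondecreasing along rays in $X_j$. Lemma 6 therefore gives
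$$\langle\nabla_{X_j}f_0,X_j\rangle\ge\mu^3\sum_{i\in\mathcal K_j}\big(c_1\|y_i\|^2-C\|y_i\|\big)\ge\frac{c_1\mu}2\|X_j\|^2-C_2\epsilon,\tag{12}$$
where $C_2$ does not depend on $R_0$. Choose $R_0$ with $c_1R_0^2\ge4C_2$.

For an entry link, $\langle\nabla_{x_i}f_0,x_i\rangle\ge\epsilon\|x_i\|^2/10-C$. Indeed, the derivatives of the other terms in $t_j$ are bounded and vanish for $|t_j|>6$. Hence $\langle\nabla f_0,x\rangle\ge c\epsilon\|x\|^2-C/\epsilon$. For $\|x\|\ge R$ we also have $\langle\nabla\zeta,x\rangle(f_0-C_1\|x\|^2)\ge0$. So $\langle\nabla f,x\rangle\ge c\epsilon\|x\|^2$ there, and the claim holds.

Now let $\|x\|<R$, so that $f=f_0$ near $x$. If some $\|X_j\|\ge R_0$, then (12) gives $\|\nabla f\|\ge c_1\epsilon/4$. Otherwise, let $i$ be the first link with $\Psi_i<1$, and let $j$ be its block. Then $\Psi_{i-1}=1$.

**Case 1: $i$ is an entry link.** Here $[t]<5$, where $t=t_j$. The derivative of $f$ along $a_i$ is
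$$\epsilon t/10+\varphi'(t)+\mu^2\Lambda'(t/\mu)+e'(t),$$
where $e$ collects the terms containing $\Psi_i$ or $\chi_j$. The function $e$ is nonincreasing in $[t]$ and constant for $[t]\le3$.

In (G) we have $r=\mu$, and the last three terms are nonpositive. For $|t|\le5$, one of them is at most $-\epsilon$. The derivative is therefore at most $-\epsilon/2$ for every $t<5$.

In (C), if $3r\le|t|<5$, then (8) shows that the derivative multiplied by $\mathrm{sign}(t)$ is at most $-\epsilon/2$. If $|t|<3r$, the second derivative is
$$\epsilon/10+\varphi''(t)+\mu\Lambda''(t/\mu)\le-\mu/2.$$
Here we used $\Lambda''\le-1$ when $|t|\le2\mu$, and $\varphi''=-\mu$ otherwise.

**Case 2: $i$ is a Krylov link.** Here $\chi_j=1$ for all nearby values of $x_i$, and $[\beta_i]<2\vartheta$.

In (G), $\nabla_{x_i}f=\mu^2z$ with $z=A_iy_i-p_1a_i-p_2b_i$, where $p_1=-\Lambda'(\alpha_i)\ge0$ and $p_2\ge0$. Suppose $\|z\|\le\theta/2$. By Lemma 6,
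$$2\theta>\beta_i\ge3\theta(p_1+p_2)-\theta,$$
so $p_1+p_2<1$. Then $\|y_i\|\le3$ and $|\alpha_i|\le6$. This forces $p_1=1$, a contradiction. Hence $\|\nabla f\|>\theta\epsilon/2$.

In (C), the $\beta$-term of $\Phi$ vanishes near $x$, and $-\kappa h''+\Lambda''\le-\kappa+c_1/16$ everywhere. By the choice of $\vartheta$, the term containing $\Psi_i$ contributes at most $\mu c_1/4$ to the Hessian in $x_i$. Thus
$$\nabla^2_{x_i}f\preceq\mu\big(A_i-\kappa a_ia_i^\top+\tfrac{c_1}2I\big),$$
and Lemma 6(iii) gives an eigenvalue at most $-c_1\mu/2$. □

We next bound the speed at which an algorithm can move along the chain. Fix an algorithm that makes at most $Q$ queries on every history, and regard its output as a query in one extra round. Points with $\|x\|\ge2R$ give no information and are ignored below.

Take $d=\lceil(Q/\epsilon)^C\rceil$ with $C$ large. We may assume that the algorithm uses only the labels $1,\dots,Q$. By Lemma 11(ii), with probability at least $0.99$ none of their noise matrices is truncated. In the next two lemmas we therefore use untruncated noise. Probabilities include the random instance, and we do not condition on its being good.

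A query point *leaves* an entry link if $|\alpha_i|\ge1$, and leaves a Krylov link if $|\beta_i|\ge\vartheta$. It *touches* link $i$ if it leaves it or has $|\alpha_i|\ge1$. Let $\tau_i$ be the first round in which a query leaves link $i$, with $\tau_0=0$ and $\tau_i=\infty$ if there is no such round.

**Lemma 9** *With probability at least $0.99$, no link $i$ is touched in a round numbered at most $\tau_{i-1}$.*

*Proof.* Fix $i$. Call $v_i$ the seed of a Krylov link and $a_i$ the seed of an entry link. Near a point that neither leaves link $i-1$ nor touches link $i$, the functions $F$ and $f$ are unchanged if the seed is replaced by zero.

Run the algorithm against the oracle with this replacement. The two runs choose the same queries through the first round that leaves link $i-1$ or touches link $i$. In the modified run, the seed is independent of the queries and of all matrices.

For a Krylov link with $\|G_i\|\le2+m^{-2}$, each queried value of $\alpha_i$ or $\beta_i$ is therefore conditionally a centered Gaussian. By Lemma 11(iv), its variance is at most $\mathrm{poly}(m)R^2/(\mu^2d)$. For an entry link, $\mathbb E\alpha_i^2\le4R^2/(\mu^2d)$. Apply Chebyshev's inequality and a union bound over queries and links. □

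Let $\mathcal E$ be the event of Lemma 9. On $\mathcal E$, the finite times $\tau_i$ are strictly increasing. Call a round *active* if it contains a first-order query, exact or sampled. Put $n_0=\lfloor1/(64\delta^2)\rfloor$.

**Lemma 10** *For each $i\in\mathcal K_j$, the following event has probability at most $0.01/\bar i$: $\mathcal E$ holds, $\tau_i<\infty$, at most $n_0$ Hessian queries occur in rounds $[\tau_{o(j)},\tau_i)$, and at most $m$ rounds in $[\tau_{i-1},\tau_i)$ are active.*

*Proof.* Consider a censored oracle that sets $\beta_i=0$ and $\omega_j=1$, and also sets $\alpha_i=0$ before round $\tau_{i-1}$. On $\mathcal E$, its answers are correct in every round before $\tau_i$, because no later entry link has been touched.

Stop the censored run just before answering a round that would exceed either limit: $n_0$ Hessian queries from $\tau_{o(j)}$ on, or $m$ active rounds from $\tau_{i-1}$ on. On the event in the lemma, this run chooses a query whose true value of $|\beta_i|$ is at least $\vartheta$.

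We simulate the censored run by a procedure of Lemma 5 with $G=G_i$ and $v=v_i$. The procedure draws the data of all other links itself, so it can recognize $\tau_{o(j)}$ and $\tau_{i-1}$. At round $\tau_{i-1}$ it receives $v$ and computes $a_i$ with $m-1$ batches of products. By (10) and (11), the remaining dependence of $f_0$ and $F_0$ on $G$ is through
$$-\tfrac\delta2\chi_jx_i^\top Gx_i\qquad\text{and}\qquad-\tfrac12\chi_jx_i^\top(\delta G+W_{i,\xi})x_i,$$
respectively.

*First-order queries.* All first-order queries of a round need one batch of products with $G$. For a label whose matrix $\delta G+W_{i,\xi}$ has not been exposed, the procedure uses a noise matrix of its own.

*Hessian queries.* Before $\tau_{o(j)}$, the switch $\chi_j$ vanishes near every query, so these answers need no further access to $G$. From then on, a Hessian query may require the whole matrix $Y=\delta G+W_{i,\xi}$ of a label not yet exposed.

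Let $\Pi$ project onto the span of the vectors already multiplied by $Y$. Then $Y\Pi$ and $\Pi Y$ are known. Given $G$, $v$ and the history, $\Pi^\perp W_{i,\xi}\Pi^\perp$ is distributed as the compression of a fresh GOE matrix, by Lemma 11(iii). The procedure therefore sets
$$\Pi^\perp Y\Pi^\perp=\Pi^\perp(\delta G+W_r)\Pi^\perp,$$
using the next unused matrix from its input. It keeps this $Y$ for all later queries with the same label. The joint law of $G$, $v$ and the answers is preserved.

The simulation uses at most $n_0$ input matrices and at most $2m$ batches after receiving $v$. It outputs the components $x_i$ of all chosen query points. Apply Lemma 5 with $\eta$ a sufficiently high power of $\epsilon$. With probability at least $1-0.01/\bar i$, all these points satisfy
$$|\beta_i|\le\frac{2R}\mu\sqrt m\,(6m2^{-4m}+\eta)\le12m^{3/2}2^{-m}+2\epsilon^{-3}\sqrt m\,\eta<\vartheta.$$
Here we used $R/\mu\le\epsilon^{-3}\le2^{3m}$. □

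**Theorem 2** *Let $\epsilon\le c$, $\gamma\ge\epsilon$, $N\ge0$ and $Q\ge1$. There is a dimension $n\le(Q/\epsilon)^C$ with the following property. Suppose a randomized algorithm uses at most $T$ rounds and $Q$ queries, of which at most $N$ are Hessian queries. Exact first-order queries are allowed. Suppose it returns an $(\epsilon,\gamma)$-SSP with probability at least $1/2$ on every unconstrained instance satisfying Assumption 1. Then:*

*(i) $T\ge c\max\{\mu^{-3},\,T^\star/\log(1/\epsilon)\}$.*

*(ii) If $1+\epsilon N\le c\mu^{-2}\log^{-4}(1/\epsilon)$, the worst-case number of active rounds is at least $cT^\star$.*

*For $\gamma\ge\sqrt\epsilon$, these bounds hold even if only $\|\nabla f(x)\|\le\epsilon$ is required. They also hold for the constrained class of Assumptions 1 and 2.*

*Proof.* **Part I: Counting rounds.** We first consider tolerances below the thresholds of Lemma 8. Put
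$$\bar\delta=(128(1+\epsilon N))^{-1/2},\qquad m_1=\big\lfloor\sqrt{\bar\delta/\mu}\big\rfloor,\qquad m=\max\{m_0,m_1\}.$$
Then $\delta=\mu m^2\le1$ for small $\epsilon$.

The instance is good with probability at least $0.99$. Hence, with positive probability, all of the following occur: the instance is good, no noise matrix is truncated, $\mathcal E$ holds, no event of Lemma 10 occurs, and the algorithm succeeds. Consider such a run.

By Lemma 8, the output leaves the last link. Therefore
$$1\le\tau_1<\dots<\tau_{\bar i}\le T+1,$$
which gives $T\ge JS\ge\mu^{-3}$. If $m_1<m_0$, then $T^\star\le Cm_0\mu^{-3}$, and (i) follows.

Suppose $m_1\ge m_0$, as is the case under the hypothesis of (ii). Then $\delta\le\bar\delta$. The windows $[\tau_{o(j)},\tau_{o(j)+S})$ are disjoint. The number of them that contain more than $n_0$ Hessian queries is at most
$$\frac N{n_0+1}\le64N\delta^2\le\frac1{2\epsilon}\le\frac J2.$$
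In each remaining block, every Krylov link takes more than $m$ active rounds. The total number of active rounds is thus at least
$$\frac{JSm}2\ge\frac{m_1}{2\mu^3}\ge cT^\star.$$

**Part II: Rescaling.** Multiplying $F$ by a small constant makes Lemma 7 hold with the prescribed $L$. Given $(\epsilon,\gamma)$, run the construction with $\epsilon'=C\epsilon$ for a large constant $C$. If $C\gamma\le\sqrt{\epsilon'}$, use variant (C) with $\mu'=C\gamma$. Otherwise use variant (G) with $\mu'=\sqrt{\epsilon'}$.

In both cases $\epsilon'\le\mu'\le\sqrt{\epsilon'}$ and $\mu'\asymp\mu$, and Part I applies. Variant (G) is used whenever $\gamma\ge\sqrt\epsilon$.

For the constrained class, add a variable on which $F$ does not depend and constrain it to be zero. □

**Corollary 1** *For algorithms with polynomially many queries, the least Hessian budget that permits $\tilde O(\epsilon^{-3/2}+\gamma^{-3})$ rounds in high dimension is $\tilde\Theta(\epsilon^{-2}+\epsilon^{-1}\gamma^{-2})$, with or without constraints.*

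*Proof.* Sufficiency is Theorem 1(ii). By Theorem 2(i), $T=\tilde O(\mu^{-3})$ forces $1+\epsilon N=\tilde\Omega(\mu^{-2})$. □

**Remark 1** *Theorem 2(ii) does not charge rounds that contain only Hessian queries. It therefore covers sequential subsampled Newton methods with exact gradients. In its range of $N$, the optimal number of exact first-order queries is $\tilde\Theta(\mu^{-7/2}(1+\epsilon N)^{-1/4})$.*

## 5 Conclusion

For $\gamma\ge\epsilon$, formula (2) gives the iteration complexity of second-order stationarity for every Hessian budget, up to logarithmic factors. Regular deterministic equality constraints leave the whole curve unchanged. Carme is optimal in its use of Hessians at $\gamma=\sqrt\epsilon$, and Algorithm 1 is optimal throughout the range.

The lower bound needs a dimension that is polynomial in the number of queries. Some such condition is necessary, since $n$ exact Hessian-vector products recover a Hessian in one round. For $\gamma<\epsilon$, Theorem 1 applies with $\epsilon$ replaced by $\gamma$, but we have not proved a matching trade-off in that range.

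## A Proof of Lemma 5

Without the noisy copies, one could use the reduction to block Krylov methods in [7]. The copies destroy the rotational invariance on which that reduction depends. We instead split $U_k(G)v$ according to how often the unknown part of $G$ is applied. The splitting is suggested by the Fock-space model of free semicircular variables [17], but the proof uses only Lemma 11.

**Step 1: The known and unknown parts.** Let $\hat G$ be the sum of the input matrices, normalized to be GOE. If $n_0=0$, let it be an independent GOE matrix. Gaussian regression gives
$$G=\rho\hat G+\bar\rho G',\qquad\rho^2=\frac{n_0\delta^2}{1+n_0\delta^2}\le\frac1{64},\qquad\bar\rho^2=1-\rho^2,$$
where $G'$ is GOE and independent of $\hat G$ and the inputs. The deviations of the inputs from their average are independent of $(\hat G,G')$. So we may assume that the procedure knows $\hat G$ and multiplies by $G'$.

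Put $M=5m$ and $\hat U_l=U_l(\hat G)$. All products computed before $v$ arrives form stage $0$. The later batches are stages $1,2,\dots$. We extend the procedure through stage $M+1$ and submit its outputs as queries in stage $2m+1$. In Step 3 we add at most $M+1$ queries to each positive stage. The total number of queries is at most $Q'=Q+(M+1)^2$.

**Step 2: Independent innovations.** Orthonormalize the queries in order, discarding dependent ones, to obtain $q_1,q_2,\dots$. Let $P_i$ project onto the span of $q_1,\dots,q_i$. Let $\mathcal I_j$ be the set of indices of stage $j$, and let $D_j=\sum_{i\in\mathcal I_j}q_iq_i^\top$. With fresh $g_i\sim N(0,I/d)$, define
$$z_0=v,\qquad z_i=P_i^\perp G'q_i+P_ig_i\quad(i\ge1).$$
By Lemma 11(iii), each $z_i$ with $i\ge1$ has law $N(0,I/d)$ given $\hat G$, $v$ and the preceding history. After padding with independent vectors, the $z_i$ are thus independent of each other and of $\hat G$.

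Lemma 11 and a union bound give an absolute $c>0$ such that, with $\varsigma=d^{-c}$, the following hold with probability at least $1-\eta$ for all $l,l'\le M$:

- (a) $\|G\|,\|\hat G\|,\|G'\|\le2+M^{-2}$, and $|q_i^\top G'q_i|\le\varsigma$.
- (b) $|\langle\hat U_lz_i,\hat U_{l'}z_{i'}\rangle-\mathbf 1\{(l,i)=(l',i')\}|\le\varsigma$.
- (c) $|\langle q_{i'},\hat U_lz_i\rangle|\le\varsigma$ if $1\le i'\le i$, or if $i,i'$ belong to the same positive stage, or if $i=0$ and $i'\in\mathcal I_0$.

For (b) we use the orthonormality of the $U_l$. In each case of (c), $z_i$ is independent of the pair $(q_{i'},\hat G)$.

We work on this event. The symbol $\approx$ denotes equality up to an error of norm at most $\mathrm{poly}(Q',M)\varsigma$, where the polynomial is absolute.

For $1\le l<i$, symmetry gives $q_l^\top G'q_i=\langle z_l,q_i\rangle$. Hence (a) and (c) imply
$$G'q_i\approx z_i+\sum_{l\in\mathcal I_0\cup\dots\cup\mathcal I_j}q_l\langle z_l,q_i\rangle,\qquad i\in\mathcal I_{j+1}.\tag{13}$$

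**Step 3: The splitting.** For $j\ge1$ let $Z_j=\sum_{i\in\mathcal I_j}z_iq_i^\top$. For $0\le j,k\le M$ define
$$y_{k,0}=\mathbf 1\{k=0\}v,\qquad y_{k,j}=\bar\rho Z_ju_{k-1,j-1}\quad(j\ge1),\qquad u_{k,j}=\sum_{l=0}^k\rho^l\hat U_ly_{k-l,j}.$$
Vectors with a negative index are zero, so $u_{k,j}=0$ for $j>k$. The vectors $u_{k,j}$ are known at the end of stage $j$, with $v$ supplied at the end of stage $0$. They are the queries that we add to stage $j+1$.

By (b), the Gram matrix of the family $\{\hat U_lz_i\}$ has norm at most $1+\varsigma'$, where $\varsigma'=(M+1)(Q'+1)\varsigma$. Therefore
$$\|u_{k,0}\|^2\le(1+\varsigma')\rho^{2k},\qquad\|u_{k,j}\|^2\le(1+\varsigma')\bar\rho^2\sum_{l}\rho^{2l}\|u_{k-1-l,j-1}\|^2.$$
For large $d$ we have $(1+\varsigma')^{M+1}\le4$. Induction on $j$, using $\sum_l\binom{k-1-l}{j-1}=\binom kj$, then gives
$$\|u_{k,j}\|^2\le4\binom kj\bar\rho^{2j}\rho^{2(k-j)}\le4.\tag{14}$$

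Thus $u_{k,j}$ is a combination, with bounded coefficients, of the vectors $\hat U_lz_i$. Here $i\in\mathcal I_j$ if $j\ge1$, and $i=0$ if $j=0$. By (c), it is almost orthogonal to all queries of stages at most $j$. Since it is queried in stage $j+1$,
$$u_{k,j}\approx D_{j+1}u_{k,j}.\tag{15}$$
This estimate follows directly from (c) and (14), so its error does not compound from stage to stage.

**Step 4: The recurrence.** Let $k<M$. The identity $\hat G\hat U_l=\hat U_{l+1}+\hat U_{l-1}$ gives exactly
$$\rho\hat Gu_{k,j}=u_{k+1,j}-y_{k+1,j}+\rho^2u_{k-1,j}.\tag{16}$$
For $l\ge1$, (b) shows that $\langle z_l,u_{k,j}\rangle\approx\bar\rho\langle q_l,u_{k-1,j-1}\rangle$ if $j\ge1$ and $l\in\mathcal I_j$. Otherwise $\langle z_l,u_{k,j}\rangle\approx0$. Together with (13) and (15), this gives, for $j\le k$,
$$\bar\rho G'u_{k,j}\approx\bar\rho Z_{j+1}u_{k,j}+\bar\rho^2D_ju_{k-1,j-1}\approx y_{k+1,j+1}+\bar\rho^2u_{k-1,j-1}.\tag{17}$$

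Let $u_k=\sum_ju_{k,j}$. When we sum (16) and (17) over $j$, the $y$-terms cancel. We obtain
$$u_0=v,\qquad u_{k+1}=Gu_k-u_{k-1}+e_k,\qquad e_k\approx0.$$
By (a) and Lemma 11(iv),
$$u_k-U_k(G)v=\sum_{l<k}U_{k-1-l}(G)e_l\approx0.$$

**Step 5: The outputs.** A unit output $x$ lies in the span of the queries of stages at most $2m+1$. By (15), $\langle x,u_{k,j}\rangle\approx0$ for $j\ge2m+1$. For $j\le2m$ and $k\ge4m$, (14) gives
$$\|u_{k,j}\|^2\le4\cdot2^k\rho^k\le4\cdot4^{-k}.$$
Hence
$$|\langle x,U_k(G)v\rangle|\le2(2m+1)2^{-4m}+\mathrm{poly}(Q',M)\varsigma.$$
The last term is at most $\eta$ when $d\ge(Qm/\eta)^C$. □

## B Proof of Lemma 6

By Lemma 11(ii), we may assume $\|G\|\le2+(5m)^{-2}$. This gives $A\succeq I$.

Let $\Sigma=[a,b]^\top A^{-1}[a,b]$. Each entry of $\Sigma$, and each of $\|a\|^2$ and $\|b\|^2$, has the form $v^\top\phi(G)v$. The function $\phi$ and its derivative are bounded by $\mathrm{poly}(m)$ on $[-2-(5m)^{-2},2+(5m)^{-2}]$. By Lemma 11(ii) and (v), all these quantities are within $1/m$ of their semicircle integrals, with the required probability. The integrals for $\|a\|^2$ and $\|b\|^2$ equal $1$, which proves (i).

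Let $s\in(0,1)$ solve $s+1/s=z:=2+2/m^2$. The identities
$$\frac1{z-t}=\sum_{j\ge0}s^{j+1}U_j(t),\qquad U_kU_l=\sum_{i=0}^{\min\{k,l\}}U_{|k-l|+2i}$$
show that the semicircle integral of $U_kU_l/(z-t)$ is $(s^{|k-l|+1}-s^{k+l+3})/(1-s^2)$.

Since $A=m^2(zI-G)$ and $s=\exp(-\sqrt2/m+O(m^{-3}))$, the integrals for $\Sigma$ are Riemann sums. As $m\to\infty$, they converge to
$$\Sigma^\infty_{ij}=\int_{I_i}\int_{I_j}\frac{e^{-\sqrt2|t-u|}-e^{-\sqrt2(t+u)}}{2\sqrt2}\,dt\,du,\qquad I_1=[0,1],\quad I_2=[4,5].$$
All entries of $\Sigma^\infty$ are positive, which proves (ii).

Choose $\kappa$ with
$$\Sigma^\infty_{11}-(\Sigma^\infty_{12})^2/\Sigma^\infty_{22}<1/\kappa<\Sigma^\infty_{11}.$$
For vectors $\tilde a,\tilde b$ with Gram matrix $\Sigma^\infty$, the matrix $I-\kappa\tilde a\tilde a^\top$ has a negative eigenvalue and is positive definite on $\tilde b^\perp$. Adding $\kappa'\tilde b\tilde b^\top$ makes it positive definite when $\kappa'$ is large.

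The least eigenvalues of these two matrices depend continuously on the Gram matrix. For large $m$, both properties therefore hold with a fixed margin $c_1$ for $\tilde a=A^{-1/2}a$ and $\tilde b=A^{-1/2}b$. Multiplying on both sides by $A^{1/2}$ and using $A\succeq I$ proves (iii). □

## C Supporting lemma

**Lemma 11** *The following standard facts hold.*

*(i) (Hoeffding inequality [16].) The average of $b$ independent centered vectors or symmetric matrices of dimension $n$, each of norm at most $\sigma$, has norm at most $C\sigma\sqrt{\log(2n/\eta)/b}$ with probability at least $1-\eta$.*

*(ii) (GOE spectrum; the first statement is a weak form of [8].) There is $c>0$ such that, for large $d$ and with probability at least $1-d^{-c}$, a GOE matrix has norm at most $2+d^{-c}$ and its spectral distribution function is uniformly within $d^{-c}$ of that of the semicircle law. Its norm exceeds $3$ with probability at most $2e^{-cd}$.*

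*(iii) (Gaussian conditioning; see [15].) Suppose a GOE matrix $W$ is multiplied by vectors chosen adaptively from earlier answers and independent data. Let $\Pi$ project onto their span. Given the history, $\Pi^\perp W\Pi^\perp$ has the law of $\Pi^\perp W'\Pi^\perp$ for a fresh GOE matrix $W'$.*

*(iv) If $k\le M$ and $|t|\le2+25M^{-2}$, then $|U_k(t)|\le C(k+1)$. This follows from $U_k(2\cos\phi)=\sin((k+1)\phi)/\sin\phi$ and its hyperbolic analogue.*

*(v) For independent $z,z'\sim N(0,I/d)$ and a fixed matrix $B$, the variables $z^\top Bz-\mathrm{tr}(B)/d$ and $z^\top Bz'$ have mean zero and variance at most $2\|B\|^2/d$.*
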